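# Upper and lower bounds on the local superlinear rate of sparse quasi-Newton updates with positive definite matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract** The matrix completion quasi-Newton (MCQN) update is known to converge superlinearly when the initial point and the initial matrix are both sufficiently accurate. Here the accuracy requirement on the matrix is removed, and a rate is proved whose order cannot be improved in general. The Hessian is assumed to be positive definite and Lipschitz continuous at the solution, and unit steps are taken with any formula of Broyden's convex family. If the log-determinant distance of the initial matrix from the inverse Hessian is less than $\Delta$, then, from an explicit neighborhood depending on that matrix, $k$ iterations multiply the error by at most $((2+o(1))\Delta/k)^{k/2}$. Conversely, if the sparsity graph has an induced path on four vertices, then for any prescribed Broyden parameters and every large $k$ there is a quadratic problem on which this factor is at least $((1/e-o(1))\Delta/k)^{k/2}$. For every pattern that is not block diagonal, there is also a single run on a fixed quadratic whose error ratios decay only polynomially.

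**Keywords** Quasi-Newton method · Sparsity · Positive definite matrix completion · Superlinear convergence · Lower bounds

**Mathematics Subject Classification** 90C53 · 90C06

## 1 Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x),$$

where $f$ is smooth and has a sparse Hessian. A quasi-Newton method with unit steps sets $x_{k+1}=x_k-H_kg_k$, where $g_k=\nabla f(x_k)$ and $H_k$ approximates the inverse Hessian. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the two classical updates are

$$H^{DFP}_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k},\qquad
H^{BFGS}_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.$$

Broyden's convex family consists of the matrices

$$\hat H_k=(1-\phi_k)H_{k+1}^{DFP}+\phi_kH_{k+1}^{BFGS},\qquad 0\le\phi_k\le1. \tag{1}$$

These matrices are dense. The MCQN update of Yamashita [11] keeps only the entries of $\hat H_k$ in a chordal pattern $F$ containing that of the Hessian, and takes their maximum-determinant completion as $H_{k+1}$.

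The main theorem of [11] gives superlinear convergence for the DFP formula, provided that $x_0$ is close to the solution $x_*$ and $H_0$ is close to $\nabla^2f(x_*)^{-1}$. Dai and Yamashita extended it to the family (1) in [4], which is the closest earlier work. They studied global convergence for uniformly convex functions of two variables in [3]. Kanamori and Ohara [7] interpreted the completion as a Bregman projection. To the author's knowledge, neither an explicit superlinear rate nor a lower bound has been published for the MCQN update.

For dense updates, bounds of the form $(C/k)^{k/2}$ are due to Rodomanov and Nesterov [9,10] and to Jin and Mokhtari [6]. The analysis in [9,10] does not need an accurate initial matrix. It uses the secant equation and the preservation of eigenvalue bounds by (1), and it does not cover a completion step. On the negative side, Liu, Li and Wen [8] constructed a nonquadratic function on which the dense BFGS method with exact line search has Q-order one.

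Three results are proved below. Errors are measured in the norm defined by $\nabla^2 f(x_*)$, and $\Delta$ is any number exceeding the log-determinant distance of $H_0$ from $\nabla^2f(x_*)^{-1}$.

1. Suppose that the Hessian is positive definite and Lipschitz continuous at $x_*$. For the whole family (1) and **every** positive definite $H_0$ whose inverse has the pattern $F$, the MCQN update converges Q-superlinearly from an explicit neighborhood depending on $H_0$. The relative error after $k$ iterations is at most $e^{C\sqrt k}(2\Delta/k)^{k/2}$, where $C$ depends only on $\Delta$ (Theorem 2).
2. If the graph of $F$ has an induced path on four vertices, then for every large $k$ some quadratic problem, depending on $k$, has relative error at least $e^{-C\sqrt k}(\Delta/(ek))^{k/2}$ (Theorem 3). Thus the upper bound is sharp up to an absolute constant in the base, already for $4\times4$ tridiagonal Hessians.
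3. If the graph has an induced path with $\nu\ge2$ edges, then there is a single infinite run on $f(x)=\|x\|^2/2$ with $\|x_{k+1}\|/\|x_k\|$ of exact order $k^{-\nu/(2\nu-2)}$ (Theorem 4).

Both lower bounds hold for every prescribed sequence $\{\phi_k\}$.

The upper bound uses the potential of Byrd and Nocedal [1], which was applied to the MCQN update in [11]. The use of $g_k^TH_kg_k$ to measure progress, and the averaging of one-step estimates, follow [10]. The additional point is that the decrease of the potential during the completion pays for the violation of the secant equation. The lower bounds come from runs that alternate between two directions in such a way that the completion discards almost all of each correction. These runs are constructed by the classical Lyapunov–Perron fixed point technique (see [2] for background).

Section 2 recalls the facts needed about completions, and Sect. 3 states the update in normalized coordinates. The upper bound is proved in Sect. 4 and the lower bounds in Sect. 5. Section 6 lists what remains open.

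The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $H\succ0$ means that $H$ is symmetric positive definite. Let

$$h(t)=t-1-\ln t,\qquad D(H)=\operatorname{trace}H-\ln\det H-n .$$

The function $D$ is convex, and $D(H)\ge0$ is the sum of $h$ over the eigenvalues of $H$.

## 2 Positive definite matrix completion

Let $F\subseteq\{1,\dots,n\}^2$ be symmetric and contain the diagonal. Its off-diagonal pairs are the edges of a graph, which is assumed to be chordal. Let $\mathcal S_F$ be the space of symmetric matrices vanishing outside $F$. A matrix $H\succ0$ is called *admissible* if $H^{-1}\in\mathcal S_F$.

**Theorem 1** ([5]) *For every $X\succ0$ there is exactly one admissible matrix that agrees with $X$ on $F$. It has the largest determinant among the positive definite matrices that agree with $X$ on $F$.*

*Example 1* For the tridiagonal pattern on the indices $0,\dots,\nu$, an admissible matrix is determined by its positive diagonal and by the numbers $t_l=H_{l-1,l}/\sqrt{H_{l-1,l-1}H_{ll}}\in(-1,1)$, $1\le l\le\nu$. Namely, $H_{lr}=\sqrt{H_{ll}H_{rr}}\,t_{l+1}\cdots t_r$ for $l<r$. For small $t$, its inverse $B$ satisfies

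$$B_{l-1,l}=-\frac{t_l}{(1-t_l^2)\sqrt{H_{l-1,l-1}H_{ll}}},\qquad B_{ll}=\frac{1+O(\|t\|^2)}{H_{ll}}. \tag{2}$$

A path in the graph is *induced* if no edge joins two nonconsecutive vertices of the path.

*Example 2* The band pattern $|l-r|\le w$, with $w\ge1$ and $n\ge w+3$, has the induced path $1,2,w+2,w+3$. A pattern has no induced path with two edges exactly when its graph is a disjoint union of cliques, that is, when it is block diagonal after a permutation.

## 3 The MCQN update

The method under study is that of [4,11], without modification.

**MCQN update**

**Step 0** Choose $x_0$ and an admissible $H_0$. Set $k=0$.

**Step 1** If $g_k=0$, stop. Otherwise set $x_{k+1}=x_k-H_kg_k$.

**Step 2** Compute the entries in $F$ of the matrix $\hat H_k$ in (1).

**Step 3** Let $H_{k+1}$ be the admissible matrix with these entries. Increase $k$ by one and return to Step 1.

If the method stops, the sequence $\{x_k\}$ is continued as a constant sequence, and later error ratios are read as zero.

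Suppose that $G_*=\nabla^2f(x_*)\in\mathcal S_F$ is positive definite, and put

$$\|x\|_*=(x^TG_*x)^{1/2},\qquad D_0=D(G_*^{1/2}H_0G_*^{1/2}).$$

Choose a square matrix $T$ with $T^TT=G_*$, and replace $x$, $g$, $H$ by $T(x-x_*)$, $T^{-T}g$, $THT^T$. The iteration and formula (1) keep their form. In these *normalized coordinates*, $x_*=0$, $G_*=I$, the norm $\|\cdot\|_*$ is Euclidean, and $D_0=D(H_0)$.

The space $\mathcal S_F$ becomes $\mathcal L=T^{-T}\mathcal S_FT^{-1}$, which contains $I$. By Theorem 1, $H_{k+1}$ is the unique positive definite matrix such that

$$H_{k+1}^{-1}\in\mathcal L,\qquad \operatorname{trace}\big(Z(H_{k+1}-\hat H_k)\big)=0\quad\forall Z\in\mathcal L. \tag{3}$$

Two scalar facts will be used:

$$|\ln t|\le h(t)+\sqrt{2h(t)}, \tag{4}$$

$$h(t)\le\Delta\ \Longrightarrow\ e^{-1-\Delta}\le t\le2(1+\Delta). \tag{5}$$

For $t\ge1$, (4) follows from $h(t)\ge(\ln t)^2/2$. For $t<1$, it follows from $-\ln t=h(t)+1-t$ and $h(t)\ge(1-t)^2/2$. The implication (5) follows from $h(t)\ge-1-\ln t$ and $h(t)\ge t/2-\ln2$.

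The next lemma is a quantitative form of [11, Lemma 2]. The identity in its proof is the Pythagorean relation for Bregman projections, as in [7].

**Lemma 1** *In normalized coordinates, let $\hat H_k\succ0$ and $c_k=D(\hat H_k)-D(H_{k+1})$. Then $c_k\ge0$, every eigenvalue $\mu$ of $H_{k+1}^{-1}\hat H_k$ satisfies $h(\mu)\le c_k$, and*

$$H_{k+1}\preceq e^{c_k+\sqrt{2c_k}}\,\hat H_k .$$

*Proof* Taking $Z=I$ and $Z=H_{k+1}^{-1}$ in (3) gives $\operatorname{trace}H_{k+1}=\operatorname{trace}\hat H_k$ and $\sum\mu=n$. Hence $c_k=-\sum\ln\mu=\sum h(\mu)$. The last assertion follows by applying (4) to the smallest eigenvalue. □

## 4 Local and superlinear convergence with an explicit rate

**Assumption 1**

(i) $\nabla f(x_*)=0$, $G_*\succ0$ and $G_*\in\mathcal S_F$.

(ii) There is $\rho>0$ such that, on the ball $\|x-x_*\|_*\le\rho$, the function $f$ is twice continuously differentiable and

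$$\|G_*^{-1/2}\nabla^2f(x)G_*^{-1/2}-I\|\le\|x-x_*\|_*/\rho .$$

Given (i), condition (ii) holds for small $\rho$ when the Hessian is locally Lipschitz continuous, a property also used in the proof in [11]. For a quadratic function it holds for every $\rho$. In normalized coordinates it implies

$$\tfrac34\|x\|\le\|\nabla f(x)\|\le\tfrac54\|x\|\qquad\text{if }\|x\|\le\rho/8. \tag{6}$$

First consider a *model step*, in which $s=y=u$ is a unit vector. Let $H\succ0$ and $B=H^{-1}$, so that the old and new gradients are $g=-Bu$ and $g_+=u-Bu$. Let $\hat H$ be given by (1) with parameter $\phi$, and define

$$q=u^THu,\qquad b=u^TBu,\qquad r=Hu-qu,\qquad \ell=\ln(qb),$$

$$a=h(q)+\ell,\qquad d=h(q)+(1-\phi)\frac{\|r\|^2}{q}+\phi\ell .$$

With $P=I-uu^T$, formula (1) reads

$$\hat H=PHP+uu^T-(1-\phi)\frac{rr^T}{q}. \tag{7}$$

**Lemma 2** *For a model step the following hold, with $1/0=\infty$.*

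(a) $qb=1+r^TBr/q$, *and* $0\le a\le\min\{1/\phi,\max(1,\|B\|)\}\,d$.

(b) $D(\hat H)\le D(H)-d$, *and* $\|\hat H\|\le\max(1,\|H\|)$.

(c) $g_+^T\hat Hg_+\le2a\,e^{a+2\sqrt{2a}}\,g^THg$.

(d) $\|g_+\|\le e^{d}\|g\|$.

*Proof* (a) Expanding gives $r^TBr=q^2b-q$. Hence $0\le\ell\le\|B\|\|r\|^2/q$, and the bounds on $a$ follow from the definition of $d$.

(b) The DFP update lowers the trace by $q-1+\|r\|^2/q$ and multiplies the determinant by $1/q$. The BFGS update lowers the trace by $q-1$ and multiplies the determinant by $b$. They therefore lower $D$ by $h(q)+\|r\|^2/q$ and by $h(q)+\ell$, respectively. Convexity of $D$ gives the first claim. The second follows from $\hat H\preceq PHP+uu^T$.

(c) We have $g^THg=b$, $u^Tg_+=1-b$ and $Pg_+=bu-Bu$. By (7),

$$\frac{g_+^T\hat Hg_+}{g^THg}\le\frac{(1-b)^2+b(qb-1)}{b}=\frac{(b-1)^2}{b}+e^\ell-1 .$$

By (4), $|\ln b|\le\ell+|\ln q|\le a+\sqrt{2h(q)}$. Moreover,

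$$\frac{(b-1)^2}{b}=4\sinh^2\Big(\frac{\ln b}{2}\Big)\le(\ln b)^2e^{|\ln b|},\qquad e^\ell-1\le\ell e^{a}.$$

The ratio is thus at most $((\ln b)^2+\ell)e^{a+\sqrt{2a}}$. Finally,

$$(\ln b)^2+\ell\le a^2+2a\sqrt{2a}+2h(q)+\ell\le2a\big(1+\sqrt{2a}+a/2\big)\le2ae^{\sqrt{2a}} .$$

(d) Since $\|g_+\|^2=\|g\|^2+1-2b$, the claim is clear when $b\ge1/2$. Otherwise $q\ge1/b>2$, and $\|g\|\ge b$ gives

$$\|g_+\|\le(1/b-1)\|g\|\le(q-1)\|g\|.$$

For $t\ge0$ we have $t+t^2\le1+t+t^2/2+t^3/6\le e^t$. Taking $t=q-1$ yields $q-1\le e^{h(q)}\le e^d$. □

A general step satisfies $y_k=J_ks_k$, where $J_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$. If $J_k\succ0$, it becomes a model step after the substitution

$$s\to J_k^{1/2}s,\qquad y\to J_k^{-1/2}y,\qquad g\to J_k^{-1/2}g,\qquad H\to J_k^{1/2}HJ_k^{1/2} \tag{8}$$

and a common scaling of the vectors. Let $a_k$ and $d_k$ be the resulting values of $a$ and $d$.

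Fix $\Delta>0$, and let $\phi_*\in[0,1]$ be a lower bound for all $\phi_k$. In normalized coordinates, set

$$\Lambda=2(1+\Delta),\qquad\beta=\min\{1/\phi_*,\,4e^\Delta\},\qquad\delta_k=\frac{2\Lambda\|x_k\|}{\rho},\qquad\lambda_k=(g_k^TH_kg_k)^{1/2}.$$

**Lemma 3** *Suppose that Assumption 1 holds and that, in normalized coordinates, $x_k\ne0$, $D(H_k)\le\Delta$ and $\delta_k\le1/8$. Then iteration $k$ is well defined, $\|x_{k+1}\|\le\rho/8$, $\|J_k-I\|\le\delta_k$, $a_k\le\beta d_k$, and*

$$D(H_{k+1})+c_k+d_k\le D(H_k)+4\Lambda\delta_k, \tag{9}$$

$$\lambda_{k+1}^2\le2a_k\exp\Big(a_k+c_k+\sqrt{10(a_k+c_k)}\Big)\lambda_k^2, \tag{10}$$

$$\|g_{k+1}\|\le e^{d_k+2\delta_k}\|g_k\|. \tag{11}$$

*Proof* By (5) and (6), $\|s_k\|\le\frac54\Lambda\|x_k\|$. The segment from $x_k$ to $x_{k+1}$ therefore lies in the ball of radius $2\Lambda\|x_k\|=\delta_k\rho$ about the origin. Hence $\|J_k-I\|\le\delta_k$, so $s_k^Ty_k>0$ and $\hat H_k\succ0$. After (8), the inverse of $H_k$ has norm at most $\frac87e^{1+\Delta}\le4e^\Delta$. Lemma 2(a) then gives $a_k\le\beta d_k$.

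Since $D(J^{1/2}XJ^{1/2})=D(X)+\operatorname{trace}((J-I)X)-\ln\det J$, Lemma 2(b) gives

$$D(\hat H_k)\le D(H_k)-d_k-\operatorname{trace}\big((J_k-I)(\hat H_k-H_k)\big).$$

It also gives $\|\hat H_k\|\le\Lambda(1+\delta_k)/(1-\delta_k)\le2\Lambda$. The matrix $\hat H_k-H_k$ has rank at most two. As a difference of two positive definite matrices of norm at most $2\Lambda$, it has norm at most $2\Lambda$. This proves (9).

The forms $g^THg$ are unchanged by (8). Hence (10) follows from Lemma 1, Lemma 2(c), and $2\sqrt{2a}+\sqrt{2c}\le\sqrt{10(a+c)}$. Inequality (11) follows from Lemma 2(d) and $\sqrt{(1+\delta_k)/(1-\delta_k)}\le e^{2\delta_k}$. □

These estimates lead to the main convergence theorem.

**Theorem 2** *Suppose that Assumption 1 holds. Let $H_0$ be any admissible matrix, let $\phi_k\in[\phi_*,1]$ with $\phi_*\ge0$, and choose $\sigma\in(0,1]$ and $\Delta\ge D_0+\sigma$. Put $N=\Delta\min\{1/\phi_*,4e^\Delta\}$. If*

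$$\|x_0-x_*\|_*\le10^{-6}\sigma e^{-3\Delta}\rho, \tag{12}$$

*then the MCQN update is well defined and the following hold.*

(a) *The convergence is Q-superlinear, and moreover*

$$\sum_{k\ge0}\frac{\|x_{k+1}-x_*\|_*^2}{\|x_k-x_*\|_*^2}<\infty .$$

(b) *For all $k\ge1$,*

$$\|x_k-x_*\|_*\le4e^{2N+2\sqrt{Nk}}\Big(\frac{2N}{k}\Big)^{k/2}\|x_0-x_*\|_* .$$

(c) *There is a constant $C$, depending only on $\Delta$, such that for all $k\ge1$,*

$$\|x_k-x_*\|_*\le e^{C\sqrt k}\Big(\frac{2\Delta}{k}\Big)^{k/2}\|x_0-x_*\|_* .$$

*Proof* Normalized coordinates are used. By (6), a run that stays in the ball of radius $\rho/8$ can stop only at $x_*$, so it suffices to consider indices up to termination.

We first prove by induction that

$$\sum_{j<k}\delta_j\le\frac{\sigma}{4\Lambda} \tag{13}$$

for all $k$. The case $k=0$ is trivial. Assume (13) for some $k$. Its right-hand side is at most $1/8$. Applying Lemma 3 successively to the iterations $0,\dots,k-1$ gives

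$$D(H_j)+\sum_{i<j}(c_i+d_i)\le D_0+\sigma\le\Delta\qquad(j\le k). \tag{14}$$

In particular, $\sum_{i<j}(a_i+c_i)\le\beta\Delta=N$. By (5) and (6),

$$\frac{\|x_j\|}{\|x_0\|}\le\frac53\sqrt{\Lambda e^{1+\Delta}}\,\frac{\lambda_j}{\lambda_0}\le4e^\Delta\frac{\lambda_j}{\lambda_0}.$$

Multiplying the inequalities (10) and using the Cauchy–Schwarz inequality, we obtain

$$\frac{\|x_j\|}{\|x_0\|}\le4\exp\Big(\Delta+\frac N2+\sqrt{\frac{5Nj}2}\Big)\prod_{i<j}(2a_i)^{1/2}. \tag{15}$$

Since $\Delta\le N$, the arithmetic–geometric mean inequality gives the bound in (b) for $1\le j\le k$.

If $100N\le j\le k$, that bound implies

$$\|x_j\|\le4\big(e^{0.22}/\sqrt{50}\big)^j\|x_0\|\le4\cdot5^{-j}\|x_0\|.$$

For every $j\le k$, (6), (11), (13) and (14) give $\|x_j\|\le\frac53e^{\Delta+1/4}\|x_0\|\le3e^\Delta\|x_0\|$. Using $N\le4\Delta e^\Delta$, we find

$$\sum_{j\le k}\|x_j\|\le\big(3e^\Delta(100N+1)+1\big)\|x_0\|\le600\Lambda e^{2\Delta}\|x_0\|.$$

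By (12) and $\Lambda^3e^{-\Delta}\le30$,

$$\sum_{j\le k}\delta_j\le1200\cdot10^{-6}\Lambda^2e^{-\Delta}\sigma\le\frac\sigma{4\Lambda}.$$

This completes the induction and proves (b).

From now on, $C$ and the constants in $O(\cdot)$ depend only on $\Delta$. By (5), (10) and (14),

$$\|g_{k+1}\|^2\le Cd_k\|g_k\|^2. \tag{16}$$

Together with (6) and $\sum d_k\le\Delta$, this proves (a).

For (c), put

$$\eta_k=\sqrt{c_k}+\sqrt{d_k}+\sqrt{d_{k+1}}+\delta_k+\delta_{k+1}.$$

We show that, whenever $g_{k+1}\neq0$,

$$a_k\le(1+C\eta_k)d_k. \tag{17}$$

Apply the substitution (8) and the scaling for iteration $k$ to all quantities, and use the notation of the model step. The eigenvalues of $H$ and $H_{k+1}$ lie in $[1/C,C]$, and the transformed $J_{k+1}$ equals $I+O(\eta_k)$.

Let $v=(H-I)u=(q-1)u+r$. Since $a_k=h(q)+\ln(1+r^TBr/q)$, we have $\|v\|^2\le Ca_k\le Cd_k$. Formula (7) can be written as

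$$H-\hat H=uv^T+vu^T-(u^Tv)uu^T+(1-\phi)\frac{rr^T}{q}. \tag{18}$$

Thus $\hat H-H=O(\sqrt{d_k})$. Lemma 1 gives $H_{k+1}-\hat H=O(\sqrt{c_k})$, so $H_{k+1}-H=O(\eta_k)$.

Now $g_{k+1}=Bv$ and $g_{k+2}=(I-J_{k+1}H_{k+1})g_{k+1}$. Applying (16) at iteration $k+1$ yields

$$\|(B-I)v\|=\|(I-H)g_{k+1}\|\le\|g_{k+2}\|+C\eta_k\|g_{k+1}\|\le C\eta_k\|v\|.$$

Since $(B-I)u=-Bv$, it follows that

$$(B-I)r=(B-I)v+(q-1)Bv=O(\eta_k\|v\|).$$

By Lemma 2(a), $\ell\le r^TBr/q$, and hence

$$a_k-d_k=(1-\phi_k)\Big(\ell-\frac{\|r\|^2}q\Big)\le\frac{|r^T(B-I)r|}{q}\le C\eta_kd_k .$$

This is (17). By (13) and (14), $\sum_{j<k}\eta_j\le C\sqrt k$. Therefore

$$\prod_{j<k}a_j\le e^{C\sqrt k}\prod_{j<k}d_j\le e^{C\sqrt k}(\Delta/k)^k,$$

and (15) gives (c). □

*Remark 1* The dimension, the pattern and the condition number $\kappa$ of $G_*$ enter Theorem 2 only through $\Delta$ and $\rho$. If $H_0=I/\|G_*\|$, then $D_0\le n\ln\kappa$, so for the BFGS formula one may take $N=1+n\ln\kappa$. This is the scale known for the dense BFGS method [10].

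*Remark 2* For a strictly convex quadratic function, $\rho$ is arbitrary. The theorem then applies to every $x_0$ and every admissible $H_0$, without a line search.

## 5 Behavior of the MCQN update on patterns with an induced path

In this section $f$ is a strictly convex quadratic function, and $\{\phi_k\}\subset[0,1]$ is any sequence fixed in advance. In normalized coordinates,

$$x_{k+1}=-K_kx_k,\qquad K_k=H_k-I.$$

The matrix $H_{k+1}$ depends on $x_k$ only through the line that $x_k$ spans.

It suffices to treat tridiagonal patterns. Indeed, suppose that an example is given on the vertices of an induced path of $F$, with $x_*=0$. Extend its Hessian and $H_0$ by an identity block, and extend $x_0$ by zeros. The update (1) acts only on the block of the path. By the uniqueness in Theorem 1, the completion is the tridiagonal completion of that block together with the identity block. The errors and $D_0$ are unchanged.

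The runs constructed below alternate between two directions. At iteration $k$, let $(i,j)=(1,2)$ if $k$ is even and $(i,j)=(2,1)$ if $k$ is odd.

**Lemma 4** *Let $H=I+K\succ0$, and let $w^1,w^2$ be orthonormal vectors with*

$$Kw^1=\varepsilon(p_1w^1+w^2),\qquad Kw^2=\varepsilon(w^1+p_2w^2).$$

*Let $x=w^i+\theta w^j+\omega$ and $z=(\theta,p_1,p_2)$, where $\|K\|\le C_0$ and $\|\omega\|\le C_0\varepsilon^2$. Then*

$$Kx=\varepsilon\big[(\theta+p_i)w^i+(1+\theta p_j)w^j\big]+K\omega. \tag{19}$$

*For small $\varepsilon$ and $z$, the correction $R=H-\hat H$ for the step from $x$ satisfies*

$$R=\varepsilon\big[w^1(w^2)^T+w^2(w^1)^T+p_iw^i(w^i)^T+2\theta w^j(w^j)^T\big]+O(|\varepsilon|\|z\|^2+\varepsilon^2), \tag{20}$$

*with a constant depending only on $C_0$.*

*Proof* Equation (19) is immediate. It gives $Kx=O(|\varepsilon|)$ and $K^2x=O(\varepsilon^2)$. Up to an irrelevant sign, the normalized step is $u=Hx/\|Hx\|$. Hence

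$$u=w^i+\theta w^j+O(\|z\|^2+|\varepsilon|),$$

$$v=Ku=\varepsilon\big[(\theta+p_i)w^i+w^j\big]+O(|\varepsilon|\|z\|^2+\varepsilon^2).$$

In particular, $u^Tv=\varepsilon(p_i+2\theta)+O(|\varepsilon|\|z\|^2+\varepsilon^2)$. Substitution in (18), whose last term is $O(\varepsilon^2)$, gives (20). □

To first order, $z$ will obey the following linear recursion. For $Q\in\{1/2,1\}$, put $Q_1=Q$ and $Q_2=1$, and let $A_k$ be the linear map

$$\theta^+=\theta+p_i,\qquad p_i^+=(1-Q_i)p_i,\qquad p_j^+=p_j-2Q_j\theta .$$

**Lemma 5** *There are absolute constants $C>0$ and $\mu\in(0,1)$, and matrices $\Gamma_{kl}$ with $\|\Gamma_{kl}\|\le C\mu^{|k-l|}$, with the following property. For every bounded sequence $\{\xi_l\}_{l\ge0}$ in $R^3$, the sequence $z_k=\sum_{l\ge0}\Gamma_{kl}\xi_l$ satisfies $z_{k+1}=A_kz_k+\xi_k$ for all $k\ge0$.*

*Proof* The maps $A_k$ have period two, and

$$A:=A_1A_0=\begin{pmatrix}-1&1&1\\-2Q&1-3Q&0\\0&0&0\end{pmatrix}.$$

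The eigenvalues of $A$ are $0$ and the roots of $\lambda^2+3Q\lambda+5Q-1$. For both values of $Q$, these roots are nonreal and have modulus $\sqrt{5Q-1}>1$.

Let $P_0$ be the spectral projector for the eigenvalue $0$, and take negative powers of $A$ on the range of $I-P_0$. With $\xi'_m=A_1\xi_{2m}+\xi_{2m+1}$ and $\xi'_{-1}=0$, set

$$z_{2m}=P_0\xi'_{m-1}-\sum_{l\ge m}A^{m-l-1}(I-P_0)\xi'_l,\qquad z_{2m+1}=A_0z_{2m}+\xi_{2m}.$$

Then $z_{2m+2}=Az_{2m}+\xi'_m$, so the recursion holds. The negative powers of $A$ decay geometrically, which gives the bound on $\Gamma_{kl}$. □

The first lower bound has the same order as Theorem 2(c).

**Theorem 3** *Suppose that the graph of $F$ has an induced path on four vertices, and let $\Delta>0$. There are $C$ and $M_0$, depending only on $\Delta$, with the following property. For every integer $M\ge M_0$, there are a strictly convex quadratic function with Hessian in $\mathcal S_F$, an admissible $H_0$ with $D_0<\Delta$, and $x_0\ne x_*$, such that*

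$$\|x_M-x_*\|_*\ge e^{-C\sqrt M}\Big(\frac{\Delta}{eM}\Big)^{M/2}\|x_0-x_*\|_* .$$

*Proof* Let $F$ be the $4\times4$ tridiagonal pattern, and put $\gamma=M^{-1/2}$. Constants depend only on $\Delta$, and $M$ is taken large.

*The problem.* In terms of the standard basis of $R^4$, let

$$a^1=e_1+e_3,\qquad a^2=e_2+\gamma e_4,\qquad a^3=e_2-\gamma e_4,\qquad a^4=e_1-e_3 .$$

Let $T$ have the columns $a^1$, $a^1+a^2$, $a^3+a^4$, $a^4$. Then $G_*=T^TT$ is positive definite and tridiagonal, with off-diagonal entries $2,\,1-\gamma^2,\,2$. Take $f(x)=x^TG_*x/2$ and normalize by $T$. The space $\mathcal L$ consists of the symmetric matrices $Z$ with

$$(a^1)^TZa^3=(a^1)^TZa^4=(a^2)^TZa^4=0 .$$

The matrix $S=\operatorname{diag}(1,1,-1,-1)$ exchanges $a^1$ with $a^4$ and $a^2$ with $a^3$. Hence $S\mathcal LS=\mathcal L$. A symmetric matrix $Z$ commuting with $S$ consists of two diagonal $2\times2$ blocks, and it belongs to $\mathcal L$ exactly when

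$$Z_{11}=Z_{33},\qquad Z_{12}=\gamma Z_{34}. \tag{21}$$

*An invariant family.* Let $H\succ0$ commute with $S$ and have $H_{44}=1$. Write $m=H_{34}$ and $\varepsilon=H_{12}$. By (21) and inversion of the two blocks, $H^{-1}\in\mathcal L$ is equivalent to

$$\varepsilon=\gamma mH_{22},\qquad H_{33}=H_{11}+m^2(1-\gamma^2H_{22}). \tag{22}$$

Suppose that (22) holds and $x\in\operatorname{span}\{e_1,e_2\}$. The next iterate lies in the same plane, and $R$ vanishes outside the leading block. Thus $\hat H$ commutes with $S$. By the uniqueness in (3), so does the next matrix $H^+$.

By (3) and (21), the completion preserves $H_{44}$, $H_{22}$, $\gamma H_{12}+H_{34}$ and $H_{11}+H_{33}$. Hence $H^+_{44}=1$, the matrix $H^+$ satisfies (22), and

$$\begin{aligned}
H_{22}^+&=H_{22}-R_{22},\\
m^+(1+\gamma^2H_{22}^+)&=m(1+\gamma^2H_{22})-\gamma R_{12},\\
2H_{11}^++(m^+)^2(1-\gamma^2H_{22}^+)&=2H_{11}+m^2(1-\gamma^2H_{22})-R_{11}.
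\end{aligned} \tag{23}$$

*One iteration.* Put $m_0=\sqrt{\Delta-\gamma}$. Given $m\in[m_0/3,m_0]$ and $z=(\theta,p_1,p_2)$ with $\|z\|\le\gamma^{1/2}$, set

$$\varepsilon=\frac{\gamma m}{1-\gamma mp_2},\qquad H_{11}=1+\varepsilon p_1,\qquad H_{22}=1+\varepsilon p_2,\qquad x\parallel e_i+\theta e_j .$$

With (22), this defines a member of the family, and $H\succ0$ for small $\gamma$. Lemma 4, applied with $w^1=e_1$ and $w^2=e_2$, gives

$$R_{12}=\gamma m+O(\gamma^2),\qquad R_{ii}=\varepsilon p_i+O(\gamma^2),\qquad R_{jj}=2\varepsilon\theta+O(\gamma^2).$$

It then follows from (22) and (23) that

$$m^+=m\big(1-\gamma^2+O(\gamma^3)\big),\qquad H_{11}^+=H_{11}-\tfrac12R_{11}+O(\gamma^2),\qquad\varepsilon^+=\varepsilon\big(1+O(\gamma^{3/2})\big).$$

By (19), $\theta^+=(\theta+p_i)/(1+\theta p_j)$. Therefore, with $Q=1/2$,

$$z^+=A_kz+\xi_k(m,z),\qquad\xi_k(m,z)=O(\gamma).$$

Both $m^+$ and $\xi_k$ are continuous in $(m,z)$.

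*The run.* Take any $z_0,\dots,z_M$ of norm at most $\gamma^{1/2}$. Starting from $m_0$, define $m_{k+1}$ as the value of $m^+$ at $(m_k,z_k)$. By induction, $m_k$ decreases and

$$m_k=m_0\exp(-k/M+O(\gamma))\ge m_0/3\qquad(k\le M).$$

The continuous map

$$(z_k)_{k\le M}\ \longmapsto\ \Big(\sum_{l<M}\Gamma_{kl}\,\xi_l(m_l,z_l)\Big)_{k\le M}$$

has components of norm $O(\gamma)$, so it maps the product of these balls into itself. Brouwer's theorem gives a fixed point. By Lemma 5, this fixed point is a run of the MCQN update.

Along this run, (19) gives

$$\frac{\|x_{k+1}\|}{\|x_k\|}=\varepsilon_k(1+O(\gamma))=\gamma\sqrt\Delta\,\exp(-k/M+O(\gamma)).$$

The product over $k<M$ equals $(\Delta/(eM))^{M/2}e^{O(\sqrt M)}$.

It remains to estimate $D_0$. The leading block of $H_0$ is $I+O(\gamma)$ and contributes $O(\gamma^2)$. The other block has determinant $H_{33}-m_0^2=1+O(\gamma)$ and contributes $m_0^2+h(H_{33}-m_0^2)$. Hence $D_0=\Delta-\gamma+O(\gamma^2)<\Delta$. □

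Theorems 2 and 3, together with Remark 2, give the following two-sided estimate.

**Corollary 1** *Suppose that the graph of $F$ has an induced path on four vertices, and fix $\Delta>0$ and $\{\phi_k\}$. Let $W_k$ be the supremum of $\|x_k-x_*\|_*/\|x_0-x_*\|_*$ over all runs with $x_0\ne x_*$ that satisfy the hypotheses of Theorem 2 for some $\sigma$. Then*

$$\frac\Delta e\le\liminf_{k\to\infty}kW_k^{2/k}\le\limsup_{k\to\infty}kW_k^{2/k}\le2\Delta .$$

The problem in Theorem 3 depends on $M$, and its condition number grows with $M$. The next theorem shows that polynomially decaying ratios also occur along a single run on a perfectly conditioned problem.

**Theorem 4** *Suppose that the graph of $F$ has an induced path with $\nu\ge2$ edges, and let $f(x)=\|x\|^2/2$. Every neighborhood of $(0,I)$ contains a pair $(x_0,H_0)$, with $H_0$ admissible, for which there are $C_1,C_2>0$ such that*

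$$C_1k^{-\nu/(2\nu-2)}\le\frac{\|x_{k+1}\|}{\|x_k\|}\le C_2k^{-\nu/(2\nu-2)}\qquad\text{for all }k\ge1 .$$

*Proof* Let $F$ be tridiagonal on the indices $0,\dots,\nu$, and call $1,\dots,\nu-1$ the interior indices. Fix $\alpha>0$. We consider admissible matrices near

$$H^\circ=\operatorname{diag}(1,1+\alpha,\dots,1+\alpha,1),$$

with the diagonal entries and the numbers $t_l$ of Example 1 as coordinates. Constants may depend on $\nu$ and $\alpha$.

*A moving basis.* Let $\Pi$ be the spectral projector of $K=H-I$ for its two eigenvalues near zero. Let $\Pi_0=e_0e_0^T+e_\nu e_\nu^T$, and let $U$ be the orthogonal polar factor of $\Pi\Pi_0+(I-\Pi)(I-\Pi_0)$. Then $U$ is analytic in the coordinates, $U\Pi_0=\Pi U$, and $U=I$ when $t=0$.

The matrix $\bar K=U^TKU$ has no entries joining $\{0,\nu\}$ to the interior. Its interior block $K^\circ$ is close to $\alpha I$. Put

$$w^1=Ue_0,\qquad w^2=Ue_\nu,\qquad\kappa_1=\bar K_{00},\qquad\kappa_2=\bar K_{\nu\nu},\qquad\varepsilon=\bar K_{0\nu}.$$

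Changing the sign of $t_l$ conjugates $H$, $U$ and $\bar K$ by the diagonal matrix that changes the signs of the coordinates $l,\dots,\nu$. An entry of $U$ or $\bar K$ is therefore odd in $t_l$ if the edge $(l-1,l)$ lies between its two indices, and even in $t_l$ otherwise. By analyticity,

$$w^1_l=O(\|t\|^l),\qquad w^2_l=O(\|t\|^{\nu-l}),\qquad\varepsilon=O(\|t\|^\nu),\qquad w^1_0,\,w^2_\nu=1+O(\|t\|^2). \tag{24}$$

For the same reason, $\kappa_1-(H_{00}-1)$ and $\kappa_2-(H_{\nu\nu}-1)$ are $O(\|t\|^2)$, and their gradients are $O(\|t\|)$.

*States.* A state at iteration $k$ consists of positive numbers $t_1,\dots,t_\nu$, the interior diagonal entries of $H$, a small vector $z=(\theta,p_1,p_2)$, and a vector $\omega$ supported in the interior. The entries $H_{00}$ and $H_{\nu\nu}$ are determined by

$$\kappa_1=\varepsilon p_1,\qquad\kappa_2=\varepsilon p_2 .$$

The Jacobian of these equations with respect to $(H_{00},H_{\nu\nu})$ is the identity at $t=0$, so their solution is locally unique and continuous. The iterate is parallel to $x=w^i+\theta w^j+U\omega$.

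In place of $t$, we use $Y=t_1^{-(2\nu-2)}$ and $\zeta_l=t_l^2-t_1^2$, $2\le l\le\nu$. For a large integer $k_0$, put

$$\tau_k=(k+k_0)^{-1/(2\nu-2)},\qquad\chi=(2\nu-2)\alpha^{-(2\nu-2)}.$$

Let $\mathcal X_k$ be the compact convex set of states with

$$\begin{gathered}
\tfrac12\chi(k+k_0)\le Y\le2\chi(k+k_0),\qquad|\zeta_l|\le\tau_k^{5/2},\\
|H_{ll}-1-\alpha|\le\tau_0\quad(0<l<\nu),\qquad\|z\|\le\tau_k^{\nu-1},\qquad\|\omega\|\le\tau_k^{2\nu}.
\end{gathered}$$

Write $\tau=\tau_k$. All estimates below are uniform in $k$ and on $\mathcal X_k$, with constants independent of $k_0$, and $o(1)$ refers to $k_0\to\infty$. On $\mathcal X_k$, every $t_l$ equals $t_1(1+o(1))$ and has exact order $\tau$.

*The size of $\varepsilon$.* The matrix $E=H^{-1}-I=-K(I+K)^{-1}$ is tridiagonal. By (2), $E_{l-1,l}$ has exact order $\tau$, $E_{ll}=-\alpha/(1+\alpha)+o(1)$ in the interior, and $E_{00},E_{\nu\nu}=O(\tau^2)$. Since $K=O(\tau^\nu)$ on the invariant plane spanned by $w^1$ and $w^2$,

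$$Ew^1=-\kappa_1w^1-\varepsilon w^2+O(\tau^{2\nu}). \tag{25}$$

By (24), the interior rows of (25) give $E_{l-1,l}w^1_{l-1}+E_{ll}w^1_l=O(\tau^{l+2})$. Induction on $l$, and the same argument for $w^2$, yield

$$w^1_l=(1+O(\tau^2))\prod_{r=1}^{l}\frac{E_{r-1,r}}{-E_{rr}}\quad(l<\nu),\qquad
w^2_l=(1+O(\tau^2))\prod_{r=l}^{\nu-1}\frac{E_{r,r+1}}{-E_{rr}}\quad(l>0).$$

The last row of (25) gives $E_{\nu-1,\nu}w^1_{\nu-1}=-\varepsilon+O(\tau^{\nu+2})$. Hence, for every $l=1,\dots,\nu$, both $-\varepsilon$ and $E_{l-1,l}w^1_{l-1}w^2_l$ are of the form

$$(1+O(\tau^2))\,\frac{\prod_{r=1}^{\nu}E_{r-1,r}}{\prod_{r=1}^{\nu-1}(-E_{rr})}.$$

Together with (2), this shows that

$$|\varepsilon|=\alpha^{1-\nu}t_1^\nu(1+o(1)),\qquad
w^1_{l-1}w^2_l=\frac{\varepsilon}{t_l}\sqrt{H_{l-1,l-1}H_{ll}}\,(1+O(\tau^2)). \tag{26}$$

*One iteration.* By (26), Lemma 4 applies, with $U\omega$ in place of $\omega$. The remainder in (20) is $O(\tau^{2\nu})$ because $\nu\ge2$. Put $\pi_i=p_i$ and $\pi_j=2\theta$. From (20), (24) and (26),

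$$\begin{gathered}
R_{00}=\varepsilon\pi_1+O(\tau^{2\nu}),\qquad R_{\nu\nu}=\varepsilon\pi_2+O(\tau^{2\nu}),\qquad R_{ll}=O(\tau^{2\nu})\quad(0<l<\nu),\\
R_{l-1,l}=\frac{\varepsilon^2}{t_l}\sqrt{H_{l-1,l-1}H_{ll}}+O(\tau^{2\nu}).
\end{gathered}$$

The tridiagonal entries of $H^+$ are those of $H-R$. Thus every coordinate of $H$ changes by $O(\tau^{2\nu-1})$, and

$$t_l^+=t_l-\frac{\varepsilon^2}{t_l}+O(\tau^{2\nu}),\qquad(t_l^+)^2=t_l^2-2\varepsilon^2+O(\tau^{2\nu+1}).$$

Consequently,

$$Y^+-Y=\chi+o(1),\qquad\zeta_l^+-\zeta_l=O(\tau^{2\nu+1}),\qquad H_{ll}^+-H_{ll}=O(\tau^{2\nu})\quad(0<l<\nu). \tag{27}$$

The gradient bound following (24) gives $\kappa_r^+=\kappa_r-\varepsilon\pi_r+O(\tau^{2\nu})$ for $r=1,2$. By smoothness, $\varepsilon^+-\varepsilon$ and $U^+-U$ are $O(\tau^{2\nu-1})$. Hence $p_r^+=p_r-\pi_r+O(\tau^\nu)$.

By (19), the vector $Kx/\varepsilon$ has, in the basis $U$, the components $\theta+p_i$ along $w^i$, $1+\theta p_j$ along $w^j$, and $K^\circ\omega/\varepsilon=O(\tau^\nu)$ in the interior. Express it in the basis $U^+$ and divide by its component along the new $w^j$. With $Q=1$, we obtain

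$$z^+=A_kz+\xi,\quad\xi=O(\tau^\nu);\qquad\omega^+=\frac{K^\circ\omega}{\varepsilon}+\upsilon,\quad\upsilon=O(\tau^{2\nu-1}). \tag{28}$$

The increments in (27) and the remainders in (28) are continuous functions of the state.

*The run.* Let $\mathcal X=\prod_{k\ge0}\mathcal X_k$, with the product topology. Given an element of $\mathcal X$, let a subscript $m$ denote evaluation at its $m$th state. Define a new sequence of states by

$$\begin{gathered}
\tilde Y_k=\chi k_0+\sum_{m<k}(Y^+-Y)_m,\qquad(\tilde H_{ll})_k=1+\alpha+\sum_{m<k}(H^+_{ll}-H_{ll})_m,\\
(\tilde\zeta_l)_k=-\sum_{m\ge k}(\zeta_l^+-\zeta_l)_m,\qquad\tilde z_k=\sum_{m\ge0}\Gamma_{km}\xi_m,\qquad\tilde\omega_k=\varepsilon_k(K_k^\circ)^{-1}(\omega_{k+1}-\upsilon_k).
\end{gathered}$$

We have $\sum_{m\ge k}\tau_m^{2\nu}=O(\tau_k^2)$ and $\tau_m^\nu\le(1+|k-m|)\tau_k^\nu$. Hence (27), (28) and Lemma 5 give

$$\begin{gathered}
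\tilde Y_k=(\chi+o(1))(k+k_0),\qquad(\tilde H_{ll})_k=1+\alpha+O(\tau_0^2),\\
(\tilde\zeta_l)_k=O(\tau_k^3),\qquad\tilde z_k=O(\tau_k^\nu),\qquad\tilde\omega_k=O(\tau_k^{3\nu-1}).
\end{gathered}$$

For large $k_0$, the new sequence therefore lies in $\mathcal X$. The map is continuous because each of the series converges uniformly on $\mathcal X$.

By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. At a fixed point of the present map, the defining formulas and Lemma 5 show that state $k+1$ is the successor of state $k$. It is therefore a run of the MCQN update.

By (19) and (26), $\|x_{k+1}\|/\|x_k\|=|\varepsilon_k|(1+o(1))$, which has exact order $(k+k_0)^{-\nu/(2\nu-2)}$. Finally, $H_0\to H^\circ$ as $k_0\to\infty$, the number $\alpha$ can be chosen arbitrarily small, and $x_0$ can be scaled freely. □

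*Remark 3* Since $\nu/(2\nu-2)\to1/2$, no bound of the form $(C/k^{1/2+\eta})^k$ with a fixed $\eta>0$ holds for all patterns, even if $C$ may depend on the run. Likewise, the squares in Theorem 2(a) cannot be replaced by any smaller power. For every pattern that is not block diagonal, the case $\nu=2$ gives a run with $\ln(1/\|x_k\|)=k\ln k+O(k)$, whose R-order is one.

*Remark 4* In these examples, $F$ may be larger than the pattern of the Hessian, as is permitted in [11]. This is not essential. Adding the convex function $\sum_{(l,r)\in F}\max(0,|x_l+x_r|-1)^3$ makes $F$ exactly the set of entries of the Hessian that are nonzero somewhere. It does not affect runs that stay near the origin.

## 6 Concluding remarks

Under Assumption 1, the MCQN update converges locally and superlinearly from every admissible initial matrix, for the whole of Broyden's convex family. On each pattern with an induced path on four vertices, its worst-case relative error after $k$ iterations is $(\Theta(\Delta)/k)^{k/2}$ for large $k$.

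The constant in the base is determined only between $1/e$ and $2$. For patterns that are not block diagonal but have no induced path on four vertices, such as bordered block-diagonal patterns, the worst case is located only between $(C/k)^k$ and $(C/k)^{k/2}$. No lower bound is given for block-diagonal patterns. The radius (12) decreases exponentially in $\Delta$, and global convergence for nonquadratic functions is not claimed. Finally, the slow runs start from specially chosen data, so the rate for typical initial data remains to be studied.
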